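# Generic convergence and its failure for monotone equilibrium problems on compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded monotone equilibrium problems on a metrizable compact convex set $K$, upper semicontinuous in the first variable and convex and lower semicontinuous in the second. The objective function is approximated uniformly, the feasible set is approximated from inside, and the resulting problems are solved inexactly. For convex approximating sets, generic convergence holds if and only if $K$, in the norm with unit ball $K-K$, has an interior point and is the closed convex hull of its points of continuity. For arbitrary approximating sets, it holds if and only if $K$ is finite-dimensional. On the Hilbert cube and on the probability measures on $[0,1]$, failure is generic: every problem in an open dense set admits increasing polytopes with dense union on which all exact solutions stay away from the true solutions. For bounded lower semicontinuous convex minimization on these sets, the polytopes may be prescribed in advance.

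**Keywords:** Equilibrium problems; Generic convergence; Galerkin approximation; Lavrentiev phenomenon; Points of continuity

## 1 Introduction

The equilibrium problem of Blum and Oettli [1], which goes back to Ky Fan's inequality [2], is to

$$\text{find } x^*\in K \text{ such that } f(x^*,y)\ge 0\quad\text{for all } y\in K.$$

It is called monotone if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$.

Three lines of earlier work concern us. The first shows that most problems in suitable classes, in the sense of Baire category, have a unique solution [3, 4]. The second gives sufficient conditions for solutions of perturbed problems to converge; see [5–8]. The third studies how approximation can fail. In the Lavrentiev phenomenon, the infimum over a dense set exceeds the true infimum [9], which can mislead finite element methods [10]. Related density conditions for convex constraints appear in [11], and Zaslavski [12] showed that the phenomenon is absent for most integrands in certain classes.

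Qiu, Jia and Peng [13] connected the first two lines through Simon's bounded rationality, in which the objective, the feasible set and the computation are all approximate. Their Theorem A allows all three approximations when $f$ is jointly upper pseudocontinuous. Their Theorems 4.1 and 4.2 give generic uniqueness and generic convergence for monotone problems that are upper semicontinuous in $x$, with the feasible set held fixed. Their Remark 4.2 asserts that these monotone problems are pseudocontinuous, which would let the feasible set vary too. That assertion is incorrect (Remark 3.1 below), although their Theorem 4.2 remains valid by their Corollary 3.1.

We determine how far generic convergence extends to all three approximations. We work on a metrizable compact convex set $K$, approximated from inside. The problems are the monotone problems of [13] that are convex and lower semicontinuous in $y$, so that Ky Fan's inequality provides solutions.

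- Theorem 3.1 characterizes the sets $K$ on which generic convergence holds, both for convex and for arbitrary approximating sets. On every other $K$, convergence fails for a nonempty open set of problems.
- Theorem 4.1 gives a geometric condition under which each problem in an open dense set is solved incorrectly along some Galerkin sequence.
- Proposition 5.1 shows that either one Galerkin sequence works for all these problems, or each Galerkin sequence fails for an open dense set of convex minimization problems.

For example, give the unit ball of $\ell_r$ the topology of coordinatewise convergence and use convex approximating sets. Then convergence is generic for $1\le r<\infty$, and failure is generic for $r=\infty$. We know of no earlier characterization or generic failure theorem of this kind.

Section 2 contains definitions and geometric lemmas. Sections 3 and 4 prove the two main theorems, Section 5 treats special problems, and Section 6 concludes.

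## 2 Preliminaries

Throughout, $K$ is a compact convex subset of a real Banach space $(Z,|\cdot|)$, with at least two points and diameter at most $1$. The Hausdorff distance is denoted by $h$. This setting covers all nontrivial metrizable compact convex subsets of Hausdorff locally convex spaces: countably many separating functionals embed such a set affinely in $\ell_2$, and our theorems are invariant under affine homeomorphisms.

**Definition 2.1** Let $\mathcal B$ be the set of bounded monotone functions $f:K\times K\to\mathbb R$ such that, for all $x,y\in K$:

1. $f(x,x)=0$;
2. $f(\cdot,y)$ is upper semicontinuous;
3. $f(x,\cdot)$ is convex and lower semicontinuous.

The set $\mathcal B$ is a convex cone, complete in the metric $\rho(f,g)=\sup|f-g|$. For $A\subset K$ put
$$S(f,A)=\{x\in A: f(x,y)\ge0\text{ for all }y\in A\},\qquad S(f)=S(f,K).$$
Ky Fan's inequality [2] gives $S(f,A)\ne\emptyset$ whenever $f\in\mathcal B$ and $A$ is nonempty, closed and convex. Thus $\mathcal B$ is a closed subspace of the space $C_1$ of [13].

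Let $\mathcal H$ be the space of bounded lower semicontinuous convex functions on $K$, with the uniform metric. For $\psi\in\mathcal H$, the function $f_\psi(x,y)=\psi(y)-\psi(x)$ belongs to $\mathcal B$, and $S(f_\psi,A)=\operatorname{argmin}_A\psi$.

**Definition 2.2** A sequence $(x_n)$ is an *approximating sequence* for $f$ if there are functions $f^n\to f$ uniformly, sets $A_n\subset K$ with $h(A_n,K)\to0$, and numbers $0\le\epsilon_n\to0$ such that
$$x_n\in A_n,\qquad f^n(x_n,y)\ge-\epsilon_n\quad\text{for all }y\in A_n.$$
It is *of convex type* if the sets $A_n$ can be chosen convex. After adding $\sup|f^n-f|$ to $\epsilon_n$, we may always assume $f^n=f$.

A *Galerkin sequence* is an increasing sequence of nonempty polytopes $A_n\subset K$ with dense union. By compactness, $h(A_n,K)\to0$. Every dense convex subset of $K$ contains a Galerkin sequence.

**Definition 2.3** A problem $f\in\mathcal B$ is *stably inconsistent* if there are a Galerkin sequence $(A_n)$, a neighborhood $U$ of $f$ in $\mathcal B$, and $\delta>0$ such that
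$$|x-x^*|\ge\delta\quad\text{for all } g\in U,\ n\ge1,\ x\in S(g,A_n),\ x^*\in S(g).$$
These problems form an open set $\mathcal W\subset\mathcal B$.

Give $V=\operatorname{span}(K-K)$ the norm $\|\cdot\|$ with closed unit ball $K-K$. Since this ball is compact in $Z$, the space $V$ is complete and $\|\cdot-p\|\in\mathcal H$ for each $p\in K$. Also, $\|x-y\|\le1$ for $x,y\in K$. The words *strong* and *strongly* refer to $\|\cdot\|$. Other topological terms refer to $(K,|\cdot|)$.

**Definition 2.4** The set $K$ is *solid* if it has a strong interior point in its affine hull. A point $x\in K$ is a *point of continuity* if $x_n\in K$ and $|x_n-x|\to0$ imply $\|x_n-x\|\to0$. We use two conditions.

- **(G)** $K$ is solid and is the strongly closed convex hull of its points of continuity.
- **(N)** For every $p\in K$ there is a dense convex set $D\subset K$ with $\inf_{d\in D}\|d-p\|>0$.

A *copy* of $K$ is a set
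$$K(p,t)=(1-t)p+tK,\qquad p\in K,\quad 0<t<1.$$
All its points lie within strong distance $t$ of $p$. The gauge
$$\gamma_p(y)=\min\{t\in[0,1]:y-p\in t(K-p)\}$$
belongs to $\mathcal H$, vanishes only at $p$, and satisfies $\{\gamma_p\le t\}=K(p,t)$. If $\psi\in\mathcal H$ and $\epsilon>0$, convexity and boundedness show that $\{\psi\le\min\psi+\epsilon\}$ contains a copy.

**Lemma 2.1** *Let $D$ be the union of a Galerkin sequence. Suppose there is a copy $K'$ such that $D$ meets $K(p,t)$ for all $p\in K'$ and $0<t<1$. Then $K$ is solid and strongly separable.*

*Proof* Write $D=\operatorname{conv}\{z_k:k\ge1\}$, and translate $K$ so that its point $\sum_k2^{-k}z_k$ is $0$. Then $P=\bigcup_{j\ge1}jK$ is a convex cone. For each $k$ we have $0=2^{-k}z_k+(1-2^{-k})w_k$ with $w_k\in K$. Hence $-D\subset P$.

Write $K'=K(p_0,t_0)$ and let $y\in K$. Apply the hypothesis with $p=(1-t_0)p_0+t_0y$ and $t=1/2$. We obtain $d\in D$ and $w\in K$ with $2d=p+w$, so
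$$-t_0y=(1-t_0)p_0+w-2d\in P.$$
Thus $-K\subset P$, and therefore $P=V$. Since $K$ is strongly closed, Baire's theorem shows that it is solid.

Letting $t\to0$ in the hypothesis shows that $K'$ lies in the strong closure of $D$. Hence $K'$, and so $K$, is strongly separable. □

The next proof uses the classical Baire argument for points of continuity (compare [14]). Related questions about norming subspaces of dual spaces are treated in [15].

**Lemma 2.2** *The following are equivalent:*

1. *$K$ satisfies* (G).
2. *If $A_n\subset K$ are convex and $h(A_n,K)\to0$, then each copy meets $A_n$ for all large $n$.*
3. *Every dense convex subset of $K$ meets every copy.*

*Proof* Assume (1), and let $A_n$ be as in (2). The set
$$\{y\in K:\inf_{a\in A_n}\|y-a\|\to0\}$$
is convex, is strongly closed, and contains all points of continuity. It therefore equals $K$. Each copy has a strong interior point, so (2) follows. Constant sequences show that (2) implies (3).

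Assume (3). By Lemma 2.1, $K$ is solid and strongly separable. For each $j$, it is therefore covered by countably many strong closed balls of radius $1/j$. Their intersections with $K$ are closed in $K$. By Baire's theorem, the union $G_j$ of the interiors of these intersections is open and dense in $K$. Thus $\bigcap_jG_j$ is a dense set of points of continuity. Its convex hull meets every copy by (3), so it is strongly dense in $K$. □

**Lemma 2.3** *All copies have nonempty interior in $K$ if and only if $\dim K<\infty$.*

*Proof* The finite-dimensional case is clear. Suppose that $\dim K=\infty$ and all copies have nonempty interior. By Lemma 2.2, $K$ is solid. After a translation, $\{v\in V:\|v\|\le r\}\subset K$ for some $r>0$.

There are $v_n\in V$ with $\|v_n\|=1$ and $|v_n|\to0$. Otherwise the two norms would be equivalent on $V$, and its unit ball would be strongly compact.

For $x\in\frac12K$, let $s_n\in[0,1]$ be the largest number with $y_n=x+s_nv_n\in K$. Since $\frac12K+\frac r2v_n\subset K$, maximality gives $y_n\notin\frac12K$. But $y_n\to x$. Hence the copy $\frac12K$ has empty interior, a contradiction. □

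## 3 The range of the approximation theorem

We begin with a sufficient condition in the spirit of Mosco [5].

**Lemma 3.1** *Let $(x_n)$ be an approximating sequence for $f\in\mathcal B$, with sets $A_n$. If each copy meets $A_n$ for all large $n$, then every cluster point of $(x_n)$ lies in $S(f)$.*

*Proof* Pass to a subsequence with $x_n\to x$. Fix $y\in K$ and $0<t<1$. For large $n$ there is $w_n\in K$ with $(1-t)y+tw_n\in A_n$. By convexity,
$$-\epsilon_n\le(1-t)f(x_n,y)+t\sup|f|.$$
Upper semicontinuity gives $0\le(1-t)f(x,y)+t\sup|f|$. Now let $t\to0$. □

The perturbation in the next lemma is of the type used in [4, 13], and part (1) is their generic uniqueness theorem adapted to $\mathcal B$. Part (2) shows that the same perturbation also stabilizes an incorrect limit.

**Lemma 3.2**

1. *The set $S(f)$ is a singleton for all $f$ in a residual subset of $\mathcal B$.*
2. *Let $f\in\mathcal B$ and let $(A_n)$ be a Galerkin sequence. If some sequence $x_n\in S(f,A_n)$ has a cluster point outside $S(f)$, then $f\in\overline{\mathcal W}$.*

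*Proof* For $q\in K$ and $\eta>0$, put
$$\tilde f(x,y)=f(x,y)+\eta(|y-q|-|x-q|).$$
Then $\tilde f\in\mathcal B$ and $\rho(\tilde f,f)\le\eta$. Let $g\in\mathcal B$, $x\in S(f,A)$ and $x'\in S(g,A)$. Monotonicity gives $f(x',x)\le-f(x,x')\le0$, while $g(x',x)\ge0$. Hence
$$|x'-q|\le|x-q|+\rho(g,\tilde f)/\eta.\tag{3.1}$$

(1) Take $A=K$ and $x=q\in S(f)$. By (3.1), for each $j$ the set $\{g:\operatorname{diam}S(g)<1/j\}$ contains a neighborhood of $\tilde f$. Since $f$ and $\eta$ are arbitrary, this set has dense interior. Intersect over $j$.

(2) Let $q\notin S(f)$ be the cluster point. By upper semicontinuity, there are $y\in K$ and $c,\delta>0$ such that $f(x,y)<-c$ whenever $|x-q|<3\delta$. Pass to a subsequence with $|x_n-q|<\delta$ for all $n$. The corresponding polytopes still form a Galerkin sequence.

Let $\eta<c/2$ and $\rho(g,\tilde f)<\min\{c/2,\eta\delta\}$. Then $\rho(g,f)<c$, so every $x^*\in S(g)$ satisfies $|x^*-q|\ge3\delta$. By (3.1), every $x'\in S(g,A_n)$ satisfies $|x'-q|<2\delta$. Thus $\tilde f\in\mathcal W$ for all small $\eta$. □

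Next we turn a gap between values into a gap between minimizers.

**Lemma 3.3** *Let $\emptyset\ne D\subset K$, and let $\psi\in\mathcal H$ satisfy $\inf_D\psi>\min_K\psi$. For every small $\eta>0$ there are $\varphi\in\mathcal H$ and distinct $a,b\in K$ such that $\sup|\varphi-\psi|\le4\eta$ and*
$$\varphi(x)\ge\varphi(a)+\eta|x-a|\ \ (x\in K),\qquad \varphi(x)\ge\inf_D\varphi+\eta|x-b|\ \ (x\in D).\tag{3.2}$$

*Proof* Assume $\min_K\psi=0$ and $3\eta<\inf_D\psi$. Let $b$ be the limit of a convergent minimizing sequence for $\psi$ on $D$. The set $\{\psi\le\eta\}$ contains a copy, so it contains a point $a\ne b$. Put
$$\varphi(x)=\max\{\psi(x),\ \eta+2\eta|x-a|\}+\eta|x-b|.$$
Then $\varphi\in\mathcal H$, $0\le\varphi-\psi\le4\eta$ and $\varphi(a)=\eta+\eta|a-b|$. The triangle inequality gives the first estimate. On $D$ we have $\varphi=\psi+\eta|\cdot-b|$. The choice of $b$ gives $\inf_D\varphi=\inf_D\psi$, and the second estimate follows. □

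**Theorem 3.1** *The following are equivalent:*

- (a) *$K$ satisfies* (G).
- (b) *For every $f\in\mathcal B$, all cluster points of all approximating sequences of convex type lie in $S(f)$.*
- (c) *Every $f$ in some residual subset of $\mathcal B$ has a unique solution, to which all its approximating sequences of convex type converge.*
- (d) *$\mathcal W=\emptyset$.*

*If the words "of convex type" are deleted, then each of* (b) *and* (c) *is equivalent to $\dim K<\infty$.*

*Proof* Lemmas 2.2 and 3.1 show that (a) implies (b). Lemma 3.2(1) and compactness show that (b) implies (c). The open set $\mathcal W$ is disjoint from the residual set in (c), so (c) implies (d) by Baire's theorem.

Suppose (a) fails. By Lemma 2.2, there is a Galerkin sequence $(A_n)$ whose union $D$ misses a copy $K(p,t)$. Then $\inf_D\gamma_p\ge t>0=\min_K\gamma_p$. Apply Lemma 3.3 to $\gamma_p$. By (3.2), $S(f_\varphi)=\{a\}$. Since $\min_{A_n}\varphi\to\inf_D\varphi$, every sequence $x_n\in S(f_\varphi,A_n)$ converges to $b\ne a$. Lemma 3.2(2) gives $\mathcal W\ne\emptyset$. Thus (d) implies (a).

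Now allow arbitrary sets $A_n$. If $\dim K<\infty$, each copy has nonempty interior and so meets $A_n$ for all large $n$. Then (b) and (c) follow as before.

If $\dim K=\infty$, Lemma 2.3 gives a copy $K(p,t)$ with dense complement $D$. Choose $q\in K(p,t/2)\setminus\{p\}$, so that $0<\gamma_p(q)\le t/2$. Every $g\in\mathcal B$ with $\rho(g,f_{\gamma_p})<\gamma_p(q)$ satisfies
$$g(q,p)<0,\qquad g(q,y)>t-2\gamma_p(q)\ge0\quad(y\in D).$$
For all these $g$, the constant sequence $q$ is approximating, with $A_n=D\cup\{q\}$, although $q\notin S(g)$. Hence both (b) and (c) fail. □

*Remark 3.1* Without convexity in $y$, generic convergence with approximate feasible sets fails even on $[0,1]$. Let $\psi(0)=-2$, $\psi(1)=-1$ and $\psi=0$ elsewhere. Then $f(x,y)=\psi(y)-\psi(x)$ belongs to the space $C_1$ of [13]. Every $g\in C_1$ with $\rho(g,f)<1$ has the unique solution $0$ on $[0,1]$ and the unique solution $1$ on $[1/n,1]$. This contradicts Remark 4.2 of [13].

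*Remark 3.2* Conversely, generic uniqueness does not extend to the continuity class of [13, Theorem A]. Recall that $g$ is upper pseudocontinuous if $g(u)<g(v)$ implies $\limsup_{u'\to u}g(u')<g(v)$. Let $Y$ be any nonempty closed nowhere dense subset of a compact metric space. Put
$$f(x,y)=\omega\big(\operatorname{dist}(y,Y)-\operatorname{dist}(x,Y)\big),\qquad \omega(r)=r+\operatorname{sign}r.$$
This function is monotone. It is upper pseudocontinuous because it is a strictly increasing transform of a continuous function.

Let $g$ be upper pseudocontinuous, vanish on the diagonal, and satisfy $\sup|g-f|<1$. Then $g(x,y)>0>g(y,x)$ for $x\in Y$ and $y\notin Y$. If $g(x,y)<0=g(x,x)$ for some $x,y\in Y$, then $g$ is negative near $(x,y)$. This is impossible because $Y$ is nowhere dense. Hence every such $g$ has solution set exactly $Y$.

## 4 Generic failure of convergence

We now show that $\mathcal W$ can be dense. Lemma 3.3 moves the true solution by truncating an objective function, and a general monotone problem has no such function. Instead, we keep the true solution fixed and move the approximate solutions by adding one vertex to the polytopes.

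**Lemma 4.1** *Let $f\in\mathcal B$, $p\in K$ and $\kappa>0$ satisfy*
$$f(p,y)\ge\kappa\|y-p\|\quad\text{for all }y\in K.\tag{4.1}$$
*Suppose $p$ has positive strong distance from some dense convex subset of $K$. Then $S(f)=\{p\}$, and there is a Galerkin sequence $(A_n)$ such that no sequence $x_n\in S(f,A_n)$ has $p$ as a cluster point.*

*Proof* By (4.1), $p$ is a solution, and $f(x,p)\le-f(p,x)<0$ for $x\ne p$. Thus $S(f)=\{p\}$.

Translate so that $p=0$. Then $\|w\|\le1$ for all $w\in K$. Choose $t\in(0,1]$ and a Galerkin sequence $(D_n)$ whose union $D$ satisfies $\|d\|\ge t$ for all $d\in D$. Define
$$m=\inf\Big\{\frac{f(0,\lambda d)}{\lambda}:d\in D,\ 0<\lambda\le1\Big\}.$$
By (4.1), $m\ge\kappa t>0$. Choose $z\in D$, $\lambda\in(0,1]$ and $s\in(0,1)$ with
$$f(0,\lambda z)<\Big(1+\frac t2\Big)m\lambda,\qquad \frac{1-s}{1+s}(1+t)\ge1+\frac t2.\tag{4.2}$$
Put $\sigma=s\lambda$ and $A_n=\operatorname{conv}(D_n\cup\{\sigma z\})$. This is a Galerkin sequence.

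Let $x_n\in S(f,A_n)$, and write
$$x_n=(1-\theta_n)\sigma z+\theta_nd_n,\qquad \mu_n=(1-\theta_n)\sigma+\theta_n,$$
with $\theta_n\in[0,1]$ and $d_n\in D_n$. Then $0<\mu_n\le1$ and $x_n/\mu_n\in D$, so $f(0,x_n)\ge m\mu_n$. Since $\sigma z=(1-s)0+s\lambda z$ belongs to $A_n$, convexity and monotonicity give
$$
\begin{aligned}
0\le f(x_n,\sigma z)&\le(1-s)f(x_n,0)+sf(x_n,\lambda z)\\
&\le-(1-s)m\mu_n+sf(x_n,\lambda z).
\end{aligned}\tag{4.3}
$$

Suppose $0$ is a cluster point. Along a subsequence, $x_n\to0$, $\theta_n\to\theta$ and $d_n\to w\in K$. Put $\mu=\sigma+\theta(1-\sigma)$. By (4.3) and upper semicontinuity, $(1-s)m\mu\le sf(0,\lambda z)$. The first inequality in (4.2) now gives
$$(1-s)\mu<\Big(1+\frac t2\Big)\sigma.\tag{4.4}$$

On the other hand, $(1-\theta)\sigma z=-\theta w$. Taking strong norms gives $(1-\theta)\sigma t\le\theta$, that is, $\theta\ge\sigma t/(1+\sigma t)$. Since $\sigma t\le s$,
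$$\mu\ge\sigma+\frac{\sigma t(1-\sigma)}{1+\sigma t}=\frac{\sigma(1+t)}{1+\sigma t}\ge\frac{\sigma(1+t)}{1+s}.$$
By the second inequality in (4.2), this contradicts (4.4). □

**Theorem 4.1** *If $K$ satisfies* (N)*, then the stably inconsistent problems form an open dense subset of $\mathcal B$.*

*Proof* Let $f\in\mathcal B$, $p\in S(f)$ and $\kappa>0$. The function
$$g(x,y)=f(x,y)+\kappa(\|y-p\|-\|x-p\|)$$
belongs to $\mathcal B$, satisfies (4.1), and has $\rho(f,g)\le\kappa$. By (N), Lemma 4.1 applies to $g$ and supplies a Galerkin sequence $(A_n)$. Choose $x_n\in S(g,A_n)$. This sequence has a cluster point, which lies outside $S(g)=\{p\}$. Lemma 3.2(2) gives $g\in\overline{\mathcal W}$. Letting $\kappa\to0$ gives $f\in\overline{\mathcal W}$. □

**Corollary 4.1** *The set $\mathcal W$ is open and dense in $\mathcal B$ when $K$ is one of the following sets, with its weak\* topology:*

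1. *the Hilbert cube $[-1,1]^{\mathbb N}$, that is, the unit ball of $\ell_\infty$;*
2. *the unit ball of $L^\infty(0,1)$;*
3. *the probability measures on a nonempty compact metric space $X$ without isolated points.*

*Proof* We verify (N) at a given $p\in K$.

(1) Here $\|\cdot\|=\frac12\|\cdot\|_\infty$. Choose $e_i\in\{-1,1\}$ with $|e_i-p_i|\ge1$. The points of $K$ that agree with $(e_i)$ in all but finitely many coordinates form a dense convex set. Its strong distance from $p$ is at least $1/2$.

(2) Choose a measurable sign function $e$ with $|e-p|\ge1$, and use in the same way the functions in $K$ that equal $e$ on some interval $(0,r)$.

(3) The measure $p$ has countably many atoms, so the other points are dense in $X$. The finitely supported probability measures carried by these points form a dense convex set $D$. The support of each $d\in D$ is $p$-null. Since $|d(B)-p(B)|\le\|d-p\|$ for Borel sets $B$, we obtain $\|d-p\|=1$. □

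*Remark 4.1* Under (N), a generic problem thus has a unique solution, together with a Galerkin sequence whose exact solutions converge to a different point. No error in the objective or in the computation is involved. By passing to a subsequence, $h(A_n,K)$ can be made to tend to zero as fast as desired.

## 5 Applications

### 5.1 Minimization problem

In Theorem 4.1 the Galerkin sequence depends on the problem, although one sequence serves a whole neighborhood. For minimization it can be fixed beforehand.

**Proposition 5.1**

1. *If $K$ is solid and strongly separable, there is a Galerkin sequence $(A_n)$ such that, for every $f\in\mathcal B$, all cluster points of approximating sequences with these sets lie in $S(f)$.*
2. *Otherwise, for every Galerkin sequence $(A_n)$, all $\psi$ in an open dense subset of $\mathcal H$ satisfy*
$$\liminf_{n\to\infty}\operatorname{dist}\big(\operatorname{argmin}_{A_n}\psi,\ \operatorname{argmin}_K\psi\big)>0,$$
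*where $\operatorname{dist}$ is the least $|\cdot|$-distance between points of the two sets.*

*Proof* (1) Take $A_n=\operatorname{conv}\{z_1,\dots,z_n\}$ with $(z_k)$ strongly dense in $K$. Every copy contains some $z_k$, so Lemma 3.1 applies.

(2) Put $D=\bigcup_nA_n$, and let $\psi\in\mathcal H$ and $\epsilon>0$. The function $\psi_1=\max\{\psi,\min\psi+\epsilon\}$ attains its minimum throughout some copy $K'$. By Lemma 2.1, $D$ misses $K(p,t)$ for some $p\in K'$ and $t\in(0,1)$. Therefore $\psi_2=\psi_1+\epsilon\gamma_p$ satisfies $\inf_D\psi_2\ge\min_K\psi_2+\epsilon t$. Lemma 3.3 gives $\varphi\in\mathcal H$, within $3\epsilon$ of $\psi$, that satisfies (3.2).

Let $\chi\in\mathcal H$ with $\sup|\chi-\varphi|<\eta|a-b|/8$. By (3.2), its minimizers $x^*$ on $K$ and $x_n$ on $A_n$ satisfy
$$|x^*-a|\le\frac{|a-b|}4,\qquad |x_n-b|\le\frac{|a-b|}4+\frac{\min_{A_n}\varphi-\inf_D\varphi}{\eta}.$$
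The last term tends to zero. The required lower limit is thus at least $|a-b|/2$ throughout a neighborhood of $\varphi$. The union of these neighborhoods is open and dense. □

Each set in Corollary 4.1 contains uncountably many points at mutual strong distance $1$, so part (2) applies to it.

### 5.2 Variational inequality problem

For $T:K\to Z^*$, the function $f(x,y)=\langle T(x),y-x\rangle$ is continuous in $y$. A standard Baire argument from the theory of separate continuity shows that this rules out the failures above. In particular, lower semicontinuity in $y$ cannot be strengthened to continuity in our negative results.

**Proposition 5.2** *Let $f:K\times K\to\mathbb R$ be upper semicontinuous in $x$ and continuous in $y$. Then all cluster points of all approximating sequences for $f$ lie in $S(f)$.*

*Proof* Pass to a subsequence with $x_n\to x$. If $x\notin S(f)$, then $U=\{y:f(x,y)<-c\}$ is nonempty and open for some $c>0$. By upper semicontinuity, the closed sets
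$$F_N=\{y:f(x_n,y)\le-c\text{ for all }n\ge N\}$$
cover $U$. By Baire's theorem, one of them has nonempty interior, so it meets $A_n$ for all large $n$. This forces $\epsilon_n\ge c$ for all large $n$, a contradiction. □

### 5.3 Problems in dual spaces

Let $E\ne\{0\}$ be a separable Banach space. By a *body* we mean a weak\* compact convex subset of $E^*$ with nonempty norm interior, equipped with the weak\* topology. On a body, $\|\cdot\|$ is equivalent to the dual norm.

**Proposition 5.3** *Generic convergence in the sense of Theorem 3.1*(c) *holds on every body in $E^*$ if and only if $E$ is reflexive. It holds on some body if and only if $E^*$ is separable.*

*Proof* If $E$ is reflexive, Mazur's theorem shows that each dense convex subset of a body is norm dense in it. Such a subset meets every copy, so (G) holds by Lemma 2.2.

Otherwise, choose $F\in E^{**}\setminus E$ of norm one. Since $E$ is separable, the Krein–Šmulian theorem shows that $F$ is not weak\* sequentially continuous. There is therefore a bounded weak\* null sequence $(u_n)$ with $F(u_n)\ge3$. Let $K$ be the weak\* closure of $D=\operatorname{conv}\{u_n\}+B_{E^*}$. It contains $B_{E^*}$, so it is a body. Since $F\ge2$ on $D$, the set $D$ misses $K(0,t)$ for small $t$. Thus (G) fails.

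If some body satisfies (G), then $E^*$ is separable by Lemmas 2.1 and 2.2. Conversely, a separable dual has an equivalent dual norm for which weak\* convergence of a sequence, together with convergence of the norms to the norm of the limit, implies norm convergence (the Kadec–Klee renorming theorem; see [16, Chapter II]). Every point of the new unit sphere is then a point of continuity of the new unit ball, which therefore satisfies (G). □

In particular, the unit ball of $\ell_r$ satisfies (G) for $1<r<\infty$. So does the unit ball of $\ell_1=c_0^*$, because the signed coordinate vectors are points of continuity. By Keller's theorem [17], all these balls are homeomorphic to the Hilbert cube, where failure is generic. The topology of $K$ alone therefore does not determine whether generic convergence holds.

## 6 Conclusion

For the class $\mathcal B$, generic convergence survives all convex inner approximations of the feasible set exactly under condition (G). It survives all inner approximations exactly in finite dimension. In both settings, discarding a meager set of problems never repairs the approximation theorem: it either holds for every problem or fails on a nonempty open set.

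Under condition (N), which covers bounded controls and mixed strategies on an interval, that open set is dense. We have proved that (N) is sufficient for this generic failure, and we do not claim that it is necessary.
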